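# Lossless Online Rounding for Uniform Fairness in Multiple-play Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a recommender that shows $K$ of $M$ arms to each arriving user. For each user it chooses selection probabilities, all at least a common quota $c$. We ask whether the slates can be drawn online, with exactly these probabilities, so that every arm has surely been shown at least $\lfloor ct\rfloor$ times after each round $t$. The answer is yes at all the thresholds $c=L/(M-K+L)$ of Jin, Kim and Suh, and for every $c\le 1/(M-K+1)$. For any other common quota, it suffices to allow either a shortfall of one impression or a total probability distortion of $4M$ over infinite time. With unequal quotas, a shortfall of order $\log M$ can be unavoidable. For arbitrary quotas, we determine exactly how many slots can be left to an arbitrary index.

## 1. Introduction

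Exposure guarantees in recommendation take two forms. A randomized policy, such as UCB-LP (Liu et al., 2022), gives arm $i$ probability at least $c_i$ in each round. A *uniformly fair* policy (Patil et al., 2020) ensures that arm $i$ has actually been selected $\lfloor c_it\rfloor$ times by every time $t$. The first guarantee is easy to optimize under. The second is the one that a provider can verify.

Jin, Kim and Suh (2026) obtain uniform fairness with $K$ plays. Their algorithms give $K-L$ slots to an arbitrary index and up to $L$ slots to the arms with the largest deficits. This succeeds when all quotas are below
$$\rho_L=\frac{L}{M-K+L}.$$
They also observe experimentally that UCB-LP is not uniformly fair.

We ask whether uniform fairness can be obtained by correlating the draws alone, without changing any selection probability. This matters when preferences vary between users, because a deficit rule fills its slots regardless of who is being served.

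The difficulty comes from multiple plays. Take $M=4$, $K=3$ and $c=2/3$, so that no arm may be omitted twice in the first three rounds. Suppose the omitted arm should be uniform on $\{1,2,3\}$ in round 1 and on $\{1,2,4\}$ in round 2. Drawing the two omissions uniformly from $(1,2),(2,1),(3,4)$ meets every requirement so far. However, round 3 may again ask for a uniform omission from $\{1,2,3\}$. Fairness then forces arm 3 to be omitted with probability at least $2/3$. The joint law must therefore be prepared for every future request.

Our contributions are as follows.

(i) We prove that lossless, uniformly fair online rounding exists at every threshold $\rho_L$, for all $M$ and $K$. For every common quota, uniform fairness costs at most $2M$ in total reward under arbitrarily changing preferences.

(ii) We give an algorithm, Fair-ROUND(K), that is exactly fair at the thresholds and matches the probabilities within $\varepsilon$ using polynomially many matrix operations.

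(iii) For unequal quotas, we prove a logarithmic impossibility result. We also replace the sufficient condition of Jin et al. by a necessary and sufficient one.

## 2. Problem Formulation

Let $1\le K<M$ and $m=M-K$. For quotas $\boldsymbol c\in[0,1]^M$, the set of *plans* is
$$\mathcal X(\boldsymbol c)=\Big\{x\in[0,1]^M:\ \sum_i x_i=K,\ \ x_i\ge c_i\text{ for all }i\Big\}.$$
We write $\mathcal X(c)$ when all quotas equal $c$. This set is nonempty exactly when $c\le K/M=\rho_K$.

In round $t$, a *rounding scheme* receives a plan $x(t)$ and selects a slate $Z(t)$ of $K$ distinct arms, without seeing later plans. Let $n_{i,t}$ be the number of selections of arm $i$ through round $t$. The following properties are required for every fixed sequence of plans.

- The scheme has *tolerance* $\alpha$ if, almost surely, $n_{i,t}\ge\lfloor c_it\rfloor-\alpha$ for all $i,t$. Tolerance $0$ is uniform fairness.
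- It has *bias at most* $\varepsilon$ if $|\mathsf P[i\in Z(t)]-x_i(t)|\le\varepsilon$ for all $i,t$. It is *lossless* if this holds with $\varepsilon=0$.

These probabilities are not conditioned on earlier slates, and this is necessary. An arm omitted with probability $1-c$ after every history can be omitted for arbitrarily long.

## 3. Fair-ROUND(K)

### 3.1. Lossless Rounding and Regret

All quotas are equal in this section. Full proofs appear in the appendices.

**Theorem 3.1.** *For every $L\in\{0,\dots,K\}$, there is a lossless, uniformly fair rounding scheme for $\mathcal X(\rho_L)$. It restarts every $M-K+L$ rounds.*

Because the scheme restarts, a learner may base its plans on all bandit feedback from completed blocks. The probabilities are then exact conditionally on those blocks.

**Theorem 3.2.** *Let $0\le c\le K/M$.*

*(a) There is a lossless scheme for $\mathcal X(c)$ with tolerance $1$. If $c\le\rho_1$, there is one with tolerance $0$.*

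*(b) There is a uniformly fair scheme for $\mathcal X(c)$ such that, for every sequence of plans,*
$$\sum_{t=1}^{\infty}\sum_{i=1}^M\big|\mathsf P[i\in Z(t)]-x_i(t)\big|\le 4M .$$

*Sketch of Proof:* Interleave the schemes for the two neighbouring thresholds. For (b), first use the higher threshold until every arm has one spare impression. □

Now let the mean rewards $\theta(t)\in[0,1]^M$ form an arbitrary fixed sequence, with $\theta(t)$ revealed when user $t$ arrives. Define
$$\mathcal R_c(T)=\sum_{t=1}^T\Big(\max_{x\in\mathcal X(c)}\langle\theta(t),x\rangle-\mathsf E\sum_{i\in Z(t)}\theta_i(t)\Big).$$
The benchmark solves the linear program of Jin et al. separately for each user.

**Corollary 3.3.** *For every $c\le K/M$, a uniformly fair online policy achieves $\mathcal R_c(T)\le 2M$ for all $T$ and all such sequences. If $c$ is a threshold or $c\le\rho_1$, it achieves $\mathcal R_c(T)=0$.*

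### 3.2. Fair-ROUND(K) Algorithm

Fix $L$ and put $N=m+L$, so that $1-\rho_L=m/N$.

**Pools.** For $x\in\mathcal X(\rho_L)$, the numbers $y_i=(N/m)(1-x_i)$ lie in $[0,1]$ and sum to $N$. Systematic sampling (Madow, 1949) draws a set $R$ of exactly $N$ arms with $\mathsf P[i\in R]=y_i$. We call $R$ the *pool*, and draw the pools independently across rounds.

It remains to omit $m$ arms of each pool, each with probability $m/N$. If $L=0$, we omit the whole pool. From now on assume $L\ge1$.

**Ledgers.** Represent arm $i$ by $v_i=(1,i,\dots,i^{N-1})^\top$. Every pool then gives a basis of $\mathbb R^N$. We record past omissions in a subspace $U\subseteq\mathbb R^N$, called the *ledger*, which starts at $\{0\}$.

If the arms omitted in a round span $W$, the ledger becomes $U+W$ when $\dim U+m<N$, and $U\cap W$ otherwise. Uniform fairness will follow if $\dim U=mt\bmod N$ after every round $t$.

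**Sampling.** The algorithm simulates $\kappa$ copies of the ledger and plays the slates of copy 1. Let $\mathcal G$ be the set of symmetric positive definite $N\times N$ matrices of determinant one, and write $|G|=\|\log G\|_F$. For a subspace $U$ with orthonormal basis matrix $Q$, define
$$\phi_U(G)=\ln\det(Q^\top GQ),\qquad \phi_{\{0\}}=0 .$$
Given ledgers $U_1,\dots,U_\kappa$ and a basis $(b_i)_{i\in R}$, define for $G\in\mathcal G$ and $z\in\mathbb R^R$ with $\sum_i z_i=0$:
$$\psi_a(G,z)=\ln\sum_{i:\,b_i\notin U_a}\exp\big(z_i+\phi_{U_a+\mathbb Rb_i}(G)\big),$$
$$J(G,z)=\frac1\kappa\sum_{a=1}^\kappa\psi_a(G,z)+\frac\lambda2|G|^2+\lambda\|z\|^2 .$$
The variable $z$ equalizes the current selection probabilities. The variable $G$ keeps the ledgers spread out for later rounds. For an accuracy $\varepsilon\in(0,1]$, set
$$\beta=2N^3\ln M,\qquad \Gamma=\beta+\beta^2+\ln N+2,\qquad \lambda=\frac{\varepsilon^2}{4\Gamma N^3},\qquad \kappa=\lceil N/\lambda\rceil .$$

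> **Algorithm 1: Fair-ROUND(K)**
>
> **Initialize:** $U_1=\dots=U_\kappa=\{0\}$.
>
> **In each round $t$:**
> 1. Draw the pool $R$. Let $B$ have columns $v_i$, $i\in R$, scaled by a common factor so that $|\det B|=1$.
> 2. If $\dim U_1+m<N$, call EXTEND$(B)$ $m$ times. Let $O$ be the set of arms drawn for copy 1.
> 3. Otherwise, replace every ledger by its orthogonal complement, call EXTEND$(B^{-\top})$ $L$ times, and take complements again. Let $O$ be $R$ minus the arms drawn for copy 1.
> 4. Select $Z(t)=[M]\setminus O$.
>
> **EXTEND, given a matrix with columns $b_i$:**
> 1. By gradient descent from $(I,0)$, find $(G,z)$ with $\|\nabla J(G,z)\|^2\le\lambda$.
> 2. Independently for each $a$, draw an arm $i$ with $b_i\notin U_a$, with probability $p_{a,i}=\exp(z_i+\phi_{U_a+\mathbb Rb_i}(G)-\psi_a(G,z))$. Replace $U_a$ by $U_a+\mathbb Rb_i$.

Gradients refer to the metric in Appendix A.2.

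**Theorem 3.4.** *Fair-ROUND(K) is uniformly fair for $\mathcal X(\rho_L)$ and has bias at most $\varepsilon$. Each round uses $\mathrm{poly}(M,1/\varepsilon)$ standard matrix operations, including eigendecompositions, in exact real arithmetic.*

*Sketch of Proof:* The omissions of arm $i$ never exceed $\lfloor mt/N\rfloor+\mathbb 1\{v_i\in U_1\}$, which gives fairness. For the bias, we use a potential that is zero at both ends of each block of $N$ rounds. Nonuniform sampling increases this potential, while a determinant inequality limits its expected decrease. □

Theorem 3.1 follows by letting $\varepsilon\to0$. The exact scheme solves a finite linear system whose size is independent of the horizon but is not polynomial in $M$.

## 4. Unequal Quotas

Jin et al. treat two ranges of quotas: $c_{\max}<\rho_1$ for Fair-MMAB(K), and $c_{\max}<K/M$ for Fair-MMAB(K)-MF. These ranges behave differently under lossless rounding.

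**Theorem 4.1.** *(a) If $c_{\max}\le\rho_1$, there is a lossless scheme for $\mathcal X(\boldsymbol c)$ with tolerance $1$.*

*(b) Let $K=2^h$ with $h\ge1$, and let $M=3K/2$. Give $K$ arms quota $1/2$ and the others quota $0$. Every lossless scheme for $\mathcal X(\boldsymbol c)$ has tolerance at least $\lfloor h/2\rfloor$.*

In (b), we have $1/2=\rho_{K/2}$. Thus *raising* the zero quotas to $1/2$ restores tolerance $0$, because it excludes the harmful plans.

For arbitrary quotas, we can still determine exactly when the slots of an index can be respected.

**Theorem 4.2.** *Let $1\le L\le K$. In each round, an arbitrary adaptive rule selects $K-L$ arms and a scheduler selects $L$ others. The scheduler can guarantee uniform fairness if and only if the $M-K+L$ largest quotas sum to at most $L$.*

*In that case it suffices to select the available arms with the smallest values of $(n_{i,t-1}+1)/c_i$. This holds whichever side selects first.*

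*Sketch of Proof:* Fix the time of a first violation and discard the first $K-L$ arms to meet their requirements for that time. The other arms receive at least $L$ needed selections in every round, which is more than they can absorb. □

The condition $c_{\max}<\rho_L$ of Jin et al. implies ours, and the difference can be large. If one arm has quota $1/2$ and all others have quota $1/(2m)$, a single fairness slot suffices. Their condition requires $L>m$.

## 5. Related Work

Li et al. (2019) and Liu et al. (2022) study asymptotic exposure guarantees with multiple plays. Patil et al. (2020) obtain uniform fairness for one play and use an additive tolerance. The thresholds and the division of slots are taken from Jin et al. (2026).

If all plans are known in advance, network-flow rounding is lossless and uniformly fair (Gölz et al., 2022; Cembrano et al., 2025). Naor et al. (2023) round a single sequence of probabilities online. The closest online result is by Cembrano et al. (2025). They show that exact marginals, together with counts equal to the cumulative plan rounded up or down, are achievable if and only if there are at most three parties. Our requirement concerns only the guaranteed floor, and it can be met with any number of arms.

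The use of vectors comes from work on Rota's basis conjecture. For $K=M-1$, our task at a threshold is to select an independent transversal of $N$ bases online, with uniform marginals. Bollen and Draisma (2015) achieve this under the Alon–Tarsi conjecture for even $N$. Yeliussizov (2021) proves an unconditional offline version with repeated copies, and a recent preprint (arXiv:2612.11180) reduces the number of copies and includes online statements. We claim no novelty for existence in this special case. The new ingredients are the sum-and-intersection ledger, which handles every $K$ and every prefix, and the sampling algorithm.

The log-determinant potentials are of the type used by Kempf and Ness (1979) and Bürgisser et al. (2019). Theorem 4.1(b) adapts the halving argument of Azar et al. (1995). The priority rule in Theorem 4.2 is Jefferson's method (Balinski and Young, 1982). Its case $L=K$ follows from classical deadline scheduling (Brucker et al., 1977).

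## 6. Summary

At every threshold $\rho_L$, and for all common quotas below $\rho_1$, uniform fairness can be imposed online without changing any selection probability. For other common quotas, we lose either one impression or a bounded total amount of probability. We do not know whether both losses can be avoided at once. The optimal tolerance for general unequal quotas also remains open.

## A. Proof of Theorem 3.4

Throughout this appendix we condition on the sequence of pools.

### A.1. Uniform Fairness

**Lemma A.1.** *After round $t$, all ledgers have dimension $mt\bmod N$, and for every arm $i$,*
$$t-n_{i,t}\le\lfloor mt/N\rfloor+\mathbb 1\{v_i\in U_1\}.\tag{1}$$

*Proof.* The claim holds at $t=0$. Consider a round that starts with $U_1=U$ of dimension $j$, and put $W=\mathrm{span}\{v_i:i\in O\}$. EXTEND is defined whenever the ledgers are proper subspaces, and it raises each dimension by one. In particular, the arms drawn for one copy within a round are distinct.

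Suppose $j+m<N$. The new ledger is $U\oplus W$, and the floor in (1) is unchanged. For each omitted arm, the indicator changes from $0$ to $1$. No indicator decreases, so (1) is preserved.

Suppose $j+m\ge N$. Then $\dim U^\perp+L\le N$, so all $L$ calls are defined. The columns of $B^{-\top}$ form the dual basis, and those indexed by $R\setminus O$ span $W^\perp$. The new ledger is therefore
$$(U^\perp\oplus W^\perp)^\perp=U\cap W,$$
of dimension $j+m-N$. The floor increases by one, and
$$\mathbb 1\{v_i\in U\}+\mathbb 1\{i\in O\}\le1+\mathbb 1\{v_i\in U\cap W\}.$$
Again (1) is preserved. □

If $N$ divides $mt$, then $U_1=\{0\}$. Hence the right side of (1) is always at most $\lceil mt/N\rceil$, which gives $n_{i,t}\ge\lfloor Lt/N\rfloor$.

### A.2. Geometric Facts

Give $\mathcal G$ the metric $\langle X,Y\rangle_G=\mathrm{tr}(G^{-1}XG^{-1}Y)$, and give the space of $z$ its Euclidean metric. We use the following standard facts (Bhatia, 2007, Chapter 6; Petersen, 2016, Chapter 6).

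- The distance $d$ satisfies $d(I,G)=|G|=|G^{-1}|$. It is invariant under $G\mapsto BGB^\top$ when $|\det B|=1$.
- Unit-speed geodesics have the form $G^{1/2}e^{sX}G^{1/2}$, where $X$ is symmetric and traceless with $\|X\|_F=1$.
- The space is complete and simply connected, with sectional curvatures in $[-1,0]$. By Hessian comparison, the Hessian of $|G|^2/2$ has eigenvalues in $[1,1+|G|]$.

Diagonalize $X$ and apply the Cauchy–Binet formula. Along a unit-speed geodesic, $\phi_U$ then has the form $\ln\sum_r w_re^{s\xi_r}$ with $w_r\ge0$. Each $\xi_r$ is the sum of a subset of the eigenvalues of $X$, so $|\xi_r|\le\sqrt N$. Thus $\phi_U$ is geodesically convex and $\|\nabla\phi_U\|^2\le N$.

Along unit-speed geodesics in $(G,z)$, each $\psi_a$ has the same form with $|\xi_r|\le\sqrt{N+1}$. It is therefore $\sqrt{N+1}$-Lipschitz, with Hessian at most $N+1$.

Jacobi's identity for complementary minors gives
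$$\phi_{U^\perp}(G)=\phi_U(G^{-1}).\tag{2}$$

Finally, the unscaled Vandermonde matrix of a pool has operator norm at most $M^N$ and a nonzero integer determinant. Its condition number is thus at most $M^{N^2}$. Every matrix $B$ passed to EXTEND consequently has singular values in $[M^{-N^2},M^{N^2}]$, so
$$|BB^\top|\le\beta,\qquad\|b_i\|^2\le e^\beta .\tag{3}$$

### A.3. One Call of EXTEND

Define
$$F(G)=\frac1\kappa\sum_a\phi_{U_a}(G),\qquad \Phi=\min_{G\in\mathcal G}\Big(F(G)+\frac\lambda2|G|^2\Big).$$
By (2), taking complements of all ledgers leaves $\Phi$ unchanged.

**Lemma A.2.** *In every call of EXTEND, $J(G,z)\ge\Phi-\beta-\beta^2$ for all $(G,z)$.*

*Proof.* Put $H=B\,\mathrm{diag}(e^{z_i})B^\top\in\mathcal G$. Let $U=U_a$ have codimension $k\ge1$, which is the same for all $a$. Let $Q$ and $Q_\perp$ be orthonormal basis matrices of $U$ and $U^\perp$, and set
$$D_i=\det\big([Q,b_i]^\top G\,[Q,b_i]\big).$$
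If $b_i\in U$, then $D_i=0$. Otherwise $D_i=\|Q_\perp^\top b_i\|^2e^{\phi_{U+\mathbb Rb_i}(G)}$. By (3),
$$\sum_ie^{z_i}D_i\le e^{\beta+\psi_a(G,z)}.$$

Let $S$ be the Schur complement of $Q^\top GQ$ in $[Q,Q_\perp]^\top G[Q,Q_\perp]$. Then
$$\det S=e^{-\phi_U(G)},\qquad D_i=e^{\phi_U(G)}\,b_i^\top Q_\perp SQ_\perp^\top b_i .$$
The matrix $SQ_\perp^\top HQ_\perp$ has $k$ positive eigenvalues. The arithmetic–geometric mean inequality gives
$$\sum_ie^{z_i}D_i=e^{\phi_U(G)}\,\mathrm{tr}(SQ_\perp^\top HQ_\perp)\ge e^{\phi_U(G)}\big(e^{-\phi_U(G)+\phi_{U^\perp}(H)}\big)^{1/k}.$$
Combine the two estimates, apply (2), and average over $a$:
$$\frac1\kappa\sum_a\psi_a(G,z)\ge\Big(1-\frac1k\Big)F(G)+\frac1kF(H^{-1})-\beta.\tag{4}$$

The triangle inequality and invariance of $d$ give $|H^{-1}|\le|BB^\top|+\|z\|\le\beta+\|z\|$. By the definition of $\Phi$,
$$F(G)\ge\Phi-\frac\lambda2|G|^2,\qquad F(H^{-1})\ge\Phi-\lambda\beta^2-\lambda\|z\|^2.$$
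Substituting into (4) and using $\lambda\le1$ proves the lemma. □

For a call of EXTEND, put $p_{a,i}=0$ when $b_i\in U_a$, and define $\delta_i=\frac1\kappa\sum_ap_{a,i}-\frac1N$.

**Lemma A.3.** *Let $\Phi'$ be the potential after a call. Conditionally on everything before the call,*
$$\mathsf E\Phi'\ge\Phi+\frac{\|\delta\|^2}{4\lambda}-\Gamma .$$

*Proof.* Let $(G,z)$ be the point used in the call. Let $f=F'+\frac\lambda2|\cdot|^2$, where $F'$ is formed from the new ledgers. This function is $\lambda$-strongly convex along geodesics, so
$$\Phi'\ge f(G)-\frac{\|\nabla f(G)\|^2}{2\lambda}.$$
Differentiating $\psi_a$ shows that $\mathsf E\nabla f(G)=\nabla_GJ(G,z)$. The copies draw independently, and each $\nabla\phi$ has squared norm at most $N$. Therefore
$$\mathsf E\|\nabla f(G)\|^2\le\lambda+N/\kappa\le2\lambda,$$
and so $\mathsf E\Phi'\ge\mathsf Ef(G)-1$.

Whenever $p_{a,i}>0$, we have $\phi_{U_a+\mathbb Rb_i}(G)=\psi_a(G,z)-z_i+\ln p_{a,i}$. Entropy is at most $\ln N$, and $\sum_i z_i=0$. Hence
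$$\begin{aligned}
\mathsf Ef(G)&\ge J(G,z)-\lambda\|z\|^2-\langle\delta,z\rangle-\ln N\\
&=J(G,z)+\frac{\|\delta\|^2-\|\delta+2\lambda z\|^2}{4\lambda}-\ln N .
\end{aligned}$$
The vector $\delta+2\lambda z$ equals $\nabla_zJ$, so its squared norm is at most $\lambda$. Lemma A.2 completes the proof. □

### A.4. Bias

By Lemma A.1, all ledgers equal $\{0\}$ at both ends of each block of $N$ rounds, and there $\Phi=0$. A block contains a deterministic number of calls, at most $N^2$. Summing Lemma A.3 over the block gives
$$\sum_{\text{calls}}\mathsf E\|\delta\|^2\le4\lambda\Gamma N^2 .$$

The algorithm updates the copies symmetrically. In each call, copy 1 therefore draws arm $i\in R$ with probability $1/N+\mathsf E\delta_i$. Within a round it draws distinct arms, so these probabilities add.

A round has at most $N$ calls. By Cauchy–Schwarz, the probability of omitting $i$ differs from $m/N=1-L/N$ by at most
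$$\sqrt{N\cdot4\lambda\Gamma N^2}=\varepsilon .$$
Averaging over the pools proves the bias bound.

### A.5. Number of Operations

Let $D$ be the distance of $(G,z)$ from $(I,0)$. Since $0\le\psi_a(I,0)\le\ln N$,
$$J(G,z)\ge-\sqrt{N+1}\,D+\frac\lambda2D^2\ge-\frac{N+1}{2\lambda}.$$
The sublevel set $\{J\le\ln N\}$ contains $(I,0)$. On this set, $\lambda D\le3\sqrt{N+1}$, and hence $\|\nabla J\|\le7N$. Within distance one of the set, the Hessian of $J$ is at most $N+3+3\sqrt{N+1}\le7N$.

A geodesic gradient step of size $1/(7N)$ thus has length at most one and decreases $J$ by at least $\|\nabla J\|^2/(14N)$. The stopping condition is reached within $O(N^2/\lambda^2)$ steps. Each step uses $O(\kappa N)$ matrix operations. □

## B. Proof of Theorem 3.1

The case $L=0$ was settled in Section 3.2. For $L\ge1$ and $s\le N$, let $q_\varepsilon(O_{1:s}\mid R_{1:s})$ be the probability that Algorithm 1 omits $O_1,\dots,O_s$ when given the pools $R_1,\dots,R_s$. These finitely many numbers in $[0,1]$ satisfy three conditions.

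1. The empty history has probability one, and $\sum_{O_s}q_\varepsilon(O_{1:s}\mid R_{1:s})=q_\varepsilon(O_{1:s-1}\mid R_{1:s-1})$.
2. Every history that violates uniform fairness has probability zero.
3. For every $R_{1:s}$ and $i\in R_s$, the probability that $i\in O_s$ is within $\varepsilon$ of $m/N$.

Take a subsequential limit $q$ as $\varepsilon\to0$. It satisfies the same conditions, with exact marginals in the third. In round $s$, draw $O_s$ with probability
$$\frac{q(O_{1:s}\mid R_{1:s})}{q(O_{1:s-1}\mid R_{1:s-1})}.$$
This rule is online, lossless and uniformly fair for one block. Repeat it with fresh randomness. Each complete block gives every arm at least $L$ selections, so uniform fairness holds at all times. □

Note that this scheme omits each pool arm with probability exactly $m/N$ for every fixed sequence of pools. We use it in this form below.

## C. Proofs of Theorem 3.2 and Corollary 3.3

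Theorem 3.1 covers the thresholds. Otherwise write $c=(1-\mu)\rho_{L-1}+\mu\rho_L$ with $0<\mu<1$, and put $N=m+L$.

An extreme point of $\mathcal X(c)$ has at most one coordinate strictly between $c$ and $1$. Since $(N-1)(1-c)<m<N(1-c)$, it is described by a set $R$ of $N$ arms and an arm $p\in R$:
$$1-x_i=(1-\mu)\frac{m}{N-1}\mathbb 1\{i\in R\setminus\{p\}\}+\mu\frac mN\mathbb 1\{i\in R\}.\tag{5}$$
In each round, independently draw an extreme point with mean $x(t)$.

**(a)** Draw $\xi$ uniformly from $[0,1)$ and put $u_t=\lfloor\mu t+\xi\rfloor$. If $u_t>u_{t-1}$, which has probability $\mu$, pass the pool $R$ to the scheme for $\rho_L$. Otherwise pass $R\setminus\{p\}$ to an independent scheme for $\rho_{L-1}$. Each scheme advances only when it is used.

Conditionally on $\xi$ and the extreme points, both schemes see fixed pool sequences. By (5), the combined scheme is lossless. It also satisfies
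$$n_{i,t}\ge\lfloor\rho_{L-1}(t-u_t)\rfloor+\lfloor\rho_Lu_t\rfloor .$$
We have $u_t>\mu t-1$ and $\rho_L-\rho_{L-1}=m/(N(N-1))\le1/N$. The two arguments of the floors therefore sum to more than $ct-1/N$. The first floor loses less than $1$, and the second loses at most $1-1/N$. Hence
$$n_{i,t}>ct-2,\tag{6}$$
which gives tolerance $1$. If $L=1$, then $c=\mu/N$ and $n_{i,t}\ge\lfloor\lfloor\mu t\rfloor/N\rfloor=\lfloor ct\rfloor$.

**(b)** Put $g=\rho_L-c\in(0,1/N)$. Let $t_0$ be the least multiple of $N$ with $gt_0\ge1$, so that $gt_0\le2$. For the first $t_0$ rounds, always pass $R$ to the scheme for $\rho_L$. Then start the scheme from (a).

Fairness holds through round $t_0$. For $t>t_0$, (6) gives
$$n_{i,t}>\rho_Lt_0+c(t-t_0)-2\ge ct-1,$$
so $n_{i,t}\ge\lfloor ct\rfloor$.

In each of the first $t_0$ rounds, $N-1$ coordinates of the extreme point rise by $g$ and one falls by $(N-1)g$. Later rounds are lossless. The total distortion is at most $2(N-1)gt_0\le4M$. □

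For Corollary 3.3, round a maximizer of $\langle\theta(t),x\rangle$ in each round. The probability errors in a round sum to zero, and $\theta(t)\in[0,1]^M$. The reward loss is therefore at most half the total distortion. In the lossless cases it is zero. □

## D. Proof of Theorem 4.1

**(a)** Put $N=m+1$. Given a linear objective, let $R$ contain the $N$ arms with the smallest coefficients, and let $p$ have the largest coefficient in $R$. Set
$$x_i=1\ \ (i\notin R),\qquad x_i=c_i\ \ (i\in R\setminus\{p\}),\qquad x_p=1-\sum_{i\in R\setminus\{p\}}c_i .$$
This plan is feasible because $\sum_{i\in R}c_i\le1$. It is optimal because arms ranked above $p$ are at their upper bounds and arms ranked below $p$ are at their lower bounds. Thus every extreme point has this form. In each round, independently draw one with mean $x(t)$.

Draw an independent uniform $\xi\in[0,1)$. Call arm $i$ *due* in block $r\ge1$ if
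$$\lfloor rNc_i+\xi\rfloor>\lfloor(r-1)Nc_i+\xi\rfloor .$$
This event has probability $Nc_i$. Pass $R$ to the scheme for $\rho_1$, which selects exactly one pool arm. If that arm is not due, select $p$ in its place.

Each $i\in R\setminus\{p\}$ is then selected with probability $c_i$, and $p$ receives the remaining probability. The scheme is therefore lossless. Every arm is selected in each complete block in which it is due, so
$$n_{i,t}\ge\big\lfloor Nc_i\lfloor t/N\rfloor\big\rfloor\ge\lfloor c_it\rfloor-1 .$$

**(b)** Fix a lossless scheme, and let $A_0$ be the set of arms with quota $1/2$. We construct sets $A_s$ of size $2^{h-s}$ and plans $x(s)$ for $s=1,\dots,h$.

The plan $x(s)$ equals $1/2$ on $A_{s-1}$. It equals $1$ on $A_0\setminus A_{s-1}$ and on $|A_{s-1}|/2$ zero-quota arms, and it equals $0$ elsewhere. This plan is feasible. Losslessness forces exactly half of $A_{s-1}$ to be omitted, almost surely.

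Choose a half $A_s\subset A_{s-1}$ such that, with positive probability, the omitted halves in rounds $1,\dots,s$ are $A_1,\dots,A_s$. This is possible by induction, since later plans do not affect the law of earlier slates. The construction depends only on the law of the scheme, so it yields a fixed sequence of plans.

With positive probability, the arm in $A_h$ has no selections after round $h$, when it is owed $\lfloor h/2\rfloor$. □

## E. Proof of Theorem 4.2

*Necessity.* Let $A$ contain the $K-L$ arms with the smallest quotas. The arbitrary rule can ensure $A\subseteq Z(t)$ in every round, whichever side selects first. Fairness then requires $\sum_{j\notin A}\lfloor c_jT\rfloor\le LT$ for all $T$. Dividing by $T$ and letting $T\to\infty$ gives the condition.

*Sufficiency.* Interpret $(n_{j,t-1}+1)/c_j$ as $+\infty$ when $c_j=0$, and break ties by arm number. In either order of selection, $Z(t)$ contains the $L$ arms with the smallest values among all $M$ arms.

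Suppose the first violation occurs at time $T$, for arm $i$. Put $q_j=\lfloor c_jT\rfloor$. Call arm $j$ *open* in round $t\le T$ if $n_{j,t-1}<q_j$. This is equivalent to $(n_{j,t-1}+1)/c_j\le T$, so open arms have priority over all others. An arm that ceases to be open never reopens.

By minimality of $T$,
$$q_i-1\le\lfloor c_i(T-1)\rfloor\le n_{i,T-1}\le n_{i,T}\le q_i-1 .$$
Thus $i$ is open but unselected in round $T$. More than $L$ arms are therefore open in that round, and hence in every earlier round. Each of the first $T$ slates contains at least $L$ open arms.

Order the arms by the round in which they cease to be open. Put the arms still open in round $T$ at the end, with $i$ last. Let $A$ now be the first $K-L$ arms in this order. In every round $t\le T$, one of two cases holds.

- All arms outside $A$ are open. Since $|Z(t)\setminus A|\ge L$, the slate contains at least $L$ open arms outside $A$.
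- Some arm outside $A$ is not open. Then no arm of $A$ is open, so the slate again contains at least $L$ open arms outside $A$.

The arms outside $A$ thus receive at least $LT$ selections while open. Arm $j$ receives at most $q_j$ such selections, and arm $i\notin A$ receives at most $q_i-1$. Therefore
$$LT\le\sum_{j\notin A}q_j-1\le T\sum_{j\notin A}c_j-1\le LT-1,$$
a contradiction. □
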